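\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\DeclareMathOperator{\Diag}{Diag}

\title{Identifiability of Nonparametric Mixture Models\\ Without Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhang and Kileel that a generic
symmetric tensor decomposition of order $d$ on $\R^n$, with $2<d<n$ and
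$r\le\binom{\floor{(n-1)/2}}{\floor{d/2}}$ terms, is determined by the entries
with distinct indices. The proof uses linear algebra and one count of
parameters. It does not fill in the missing entries, and it invokes no
uniqueness theorem for tensor decompositions. We also show that the original
statement is false when $d$ is odd, $n=d+2$ and $r\ge2$. Our proof covers every
other case. Identifiability of the weights and means of a mixture of product
distributions follows.
\end{abstract}

\section{Introduction}

Mixtures of product distributions describe populations made of several groups,
within each of which the observed features are independent. With $r$ groups and
$n$ features, the model is
\begin{equation}\label{eq:model}
  \cD=\sum\nolimits_{j=1}^r w_j\cD_j,\qquad
  \cD_j=\bigotimes\nolimits_{i=1}^n\cD_{ij},
\end{equation}
where the $\cD_{ij}$ are arbitrary distributions on $\R$ with finite moments.
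This paper gives an elementary explanation of why a few moments of $\cD$
determine the weights $w_j$ and the means $\bs a_j\in\R^n$ of the components.

\subsection{Why This Theorem?}

The entries of the $d$th moment tensor of $\cD$ with distinct indices agree with
those of $\sum_j w_j\bs a_j^{\otimes d}$. The other entries involve higher
moments of the $\cD_{ij}$, which are unknown. The main identifiability theorem
of Zhang and Kileel \cite[Theorem~2.6]{ZK} asserts that the entries with
distinct indices generically determine the $r$ summands, provided
\begin{equation}\label{eq:range}
  2<d<n,\qquad 1\le r\le\binom{\floor{(n-1)/2}}{\floor{d/2}}.
\end{equation}
Their identifiability result for weights and means rests on it, as does the
convergence analysis of their estimation algorithm.

\subsection{Existing Methods}

The proof in \cite{ZK} has two stages. It first recovers all missing entries
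from vanishing minors of a flattening, by two inductions on the pattern of
repeated indices. It then applies the theorem of Chiantini, Ottaviani and
Vannieuwenhoven \cite{COV} on generic identifiability of symmetric tensors of
subgeneric rank, a deep result in algebraic geometry. Earlier, Schramm and Weitz
\cite{SW} had studied completion from the same entries under an incoherence
assumption.

Other approaches work with the known entries only. Allman, Matias and Rhodes
\cite{AMR} split the features into three groups and applied Kruskal's theorem.
Guo, Nie and Yang \cite{GNY1,GNY2} used generating polynomials and
eigendecompositions. Their method requires
$r\le\min\{\binom{k}{\ell},\binom{n-k-2}{d-\ell-1}\}$ for some $k,\ell$. This
reaches the bound in \eqref{eq:range} for odd $d$ and even $n$. For $d=4$,
however, it is linear in $n$, whereas \eqref{eq:range} is quadratic. Alexandr,
Kileel and Sturmfels \cite{AKS} studied the dimensions and equations of the
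associated secant varieties.

Several ideas used below come from earlier work. Taking two disjoint blocks of
full rank and one spare coordinate goes back to Anderson and Rubin \cite{AR} in
factor analysis, and it also appears in \cite{ZK}. Monomials with one variable
outside a fixed block are used in \cite{GNY2}. It is a known strategy to show
that a column space contains no structured vectors besides the given ones; see
Domanov and De Lathauwer \cite{DD}, and Kileel and Pereira \cite{KP} for
complete symmetric tensors. Our Lemma~\ref{lem:key} is a statement of this type.
It is an instance of the generalized trisecant lemma \cite{CC}, which
Cruickshank and coauthors \cite{CMNT} have applied to tensor completion.
Finally, the symmetry between orders $d$ and $n-d$, and the link between order
$2$ and factor analysis, are recorded in \cite[Examples 3 and 18]{AKS}.

\subsection{Our Contributions}

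We replace both stages of the proof in \cite{ZK} by a direct comparison of two
decompositions. First (step 1), fully observed flattenings show that certain
monomials in the two sets of vectors are related by one invertible $r\times r$
matrix. Then (step 2), we show that this matrix is a scaled permutation. If one
of its columns had two nonzero entries, Cramer's rule would express at least $n$
coordinates of the $\bs a_j$ through the remaining coordinates and $n-1$ further
numbers. This is impossible for generic vectors. When $n$ and $d$ are both odd,
we first pass to order $n-d$ by taking reciprocals.

Apart from linear algebra, the proof uses one textbook fact: more than $N$
rational functions of $N$ variables always satisfy a nonzero polynomial
relation. In particular, it does not rely on \cite{COV}, on Kruskal's theorem or
on the trisecant lemma.

We also correct the statement. Proposition~\ref{prop:false} shows that it fails
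for odd $d$ when $n=d+2$ and $r\ge2$; the smallest instance is
$(n,d,r)=(5,3,2)$. The argument in \cite[Appendix~A.1]{ZK} uses the inequality
$r\le\binom{\ceil{(n-1)/2}}{\ceil{d/2}}$, which does not follow from
\eqref{eq:range} when $n$ and $d$ are odd and $n<2d$. Theorem~\ref{thm:main}
proves the assertion for every triple in \eqref{eq:range} for which it is true.
This includes triples such as $(9,5,6)$, where that inequality fails.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\Delta_{r-1}\subset\R^r$ for the probability
simplex. For $\bs x\in\R^n$ and $S\subseteq[n]$, put
$\bs x^S=\prod_{i\in S}x_i$. The reciprocal $1/\bs x$ is taken entrywise. A
matrix $\bs A\in\R^{n\times r}$ has entries $a_{ij}$ and columns $\bs a_j$. For
$I\subseteq[n]$ and $k\ge1$, define
\[
  \bs A_{I,k}=\big(\bs a_j^S\big)_{S\subseteq I,\ |S|=k;\ j\in[r]}
  \in\R^{\binom{|I|}{k}\times r}.
\]
The operator $\bs P$ sets to zero each entry of a tensor that has a repeated
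index. A statement holds for \emph{Zariski-generic} $\bs A$ if it holds outside
the zero set of some nonzero polynomial.

\section{Method of Moments and Identifiability}

We first write the moment equations in terms of squarefree monomials. We then
state the uniqueness results.

\subsection{Setup}

Let $\bs A\in\R^{n\times r}$ be the matrix of component means in
\eqref{eq:model}. Independence within each component gives
\[
  \bs P\big(\mathbb E_{X\sim\cD}[X^{\otimes d}]\big)
  =\bs P\Big(\sum\nolimits_{j=1}^r w_j\bs a_j^{\otimes d}\Big).
\]
We therefore ask which pairs $(\bs v,\bs B)\in\R^r\times\R^{n\times r}$ satisfy
\begin{equation}\label{eq:masked}
  \bs P\Big(\sum\nolimits_{j=1}^r w_j\bs a_j^{\otimes d}\Big)
  =\bs P\Big(\sum\nolimits_{j=1}^r v_j\bs b_j^{\otimes d}\Big).
\end{equation}

\subsection{Systems of Equations}

Entry by entry, \eqref{eq:masked} says that
\begin{equation}\label{eq:sets}
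  \sum\nolimits_{j=1}^r w_j\bs a_j^S=\sum\nolimits_{j=1}^r v_j\bs b_j^S
  \qquad\text{for all } S\subseteq[n] \text{ with } |S|=d.
\end{equation}
If $K,J\subseteq[n]$ are disjoint and $t+s=d$, these equations give
\begin{equation}\label{eq:flat}
  \bs A_{K,t}\Diag(\bs w)\bs A_{J,s}^\top
  =\bs B_{K,t}\Diag(\bs v)\bs B_{J,s}^\top,
\end{equation}
since the $(S,T)$ entry of \eqref{eq:flat} is the equation for $S\cup T$. The
ranks of the factors on the left are given by the following standard
observation, which is also used in \cite{ZK}.

\begin{lemma}\label{lem:minors}
For Zariski-generic $\bs A$, all minors of all the matrices $\bs A_{I,k}$ are
nonzero. In particular, $\bs A$ has no zero entry, and $\bs A_{I,k}$ has rank
$r$ whenever $r\le\binom{|I|}{k}$.
\end{lemma}

\begin{proof}
The terms in the Leibniz expansion of a minor are distinct monomials, because
the variables that a term takes from $\bs a_j$ reveal which row it matches with
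column $j$. So each minor is a nonzero polynomial.
\end{proof}

For $1\le t\le p<n$, let $\cF_{p,t}$ be the family of $t$-subsets of $[n]$ with
at most one element outside $[p]$. Note that $\cF_{n-1,t}$ consists of all
$t$-subsets. The monomials indexed by $\cF_{p,t}$ determine a vector with
nonzero entries up to scale.

\begin{lemma}\label{lem:one}
Let $\bs a\in\R^n$ have no zero entry and let $c\ne0$. If $\bs b^S=c\,\bs a^S$
for all $S\in\cF_{p,t}$, then $\bs b$ is a nonzero multiple of $\bs a$.
\end{lemma}

\begin{proof}
Put $z_i=b_i/a_i$. Given $k\le p<i$, choose a $(t-1)$-subset $R$ of
$[p]\setminus\{k\}$. Then $\bs z^Rz_k=c=\bs z^Rz_i$, so $z_k=z_i\ne0$.
\end{proof}

\subsection{Identifiability}

One family of parameters must be set aside.

\begin{definition}
A triple $(n,d,r)$ satisfying \eqref{eq:range} is \emph{exceptional} if $d$ is
odd, $n=d+2$ and $r\ge2$.
\end{definition}

\begin{theorem}\label{thm:main}
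Suppose $(n,d,r)$ satisfies \eqref{eq:range} and is not exceptional. Then the
following holds for Zariski-generic $\bs A\in\R^{n\times r}$. Whenever
$\bs w\in(\R\setminus\{0\})^r$, $\bs v\in\R^r$ and $\bs B\in\R^{n\times r}$
satisfy \eqref{eq:masked}, the pairs $(v_j,\bs b_j)$ can be reordered so that,
for some scalars $\lambda_j$,
\[
  \bs b_j=\lambda_j\bs a_j\quad\text{and}\quad v_j\lambda_j^d=w_j
  \qquad(j\in[r]).
\]
In particular, if all $w_j$ and $v_j$ equal $1$, then $\bs A$ and $\bs B$ have
the same columns up to order for odd $d$, and up to order and signs for even
$d$.
\end{theorem}

The last sentence is the conclusion of \cite[Theorem~2.6]{ZK}. The key to the
proof is the next lemma.

\begin{lemma}\label{lem:key}
Let $2\le t\le p\le n/2$ and $r\le\binom pt$, and let $\bs A\in\R^{n\times r}$
be Zariski-generic. If $\bs b\in\R^n$ and $\bs c\in\R^r$ satisfy
\begin{equation}\label{eq:span}
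  \bs b^S=\sum\nolimits_{j=1}^r c_j\bs a_j^S
  \qquad\text{for all }S\in\cF_{p,t},
\end{equation}
then $\bs c$ has at most one nonzero entry.
\end{lemma}

We outline the argument here. Both statements are proved in full in
Appendix~\ref{app:main}.

\begin{proof}[Proof Sketch (Theorem~\ref{thm:main})]
Take $p=\floor{n/2}$ and $t=\ceil{d/2}$. Comparing column spaces in
\eqref{eq:flat}, with $K=[p]\cup\{i\}$, gives $\bs B_{K,t}=\bs A_{K,t}\bs C$ for
an invertible $\bs C$. The rows inside $[p]$ determine $\bs C$, so it is the
same for every $i>p$. Lemma~\ref{lem:key} shows that $\bs C$ is a scaled
permutation, and Lemma~\ref{lem:one} then matches the columns of $\bs B$ with
those of $\bs A$. This needs $r\le\binom pt$, which holds if $n$ or $d$ is even.
Otherwise we apply the argument to the reciprocal vectors, at the even order
$n-d$.
\end{proof}

The conclusion fails for every exceptional triple, as we prove in
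Appendix~\ref{app:false}.

\begin{proposition}\label{prop:false}
Let $(n,d,r)$ be exceptional, and let all $w_j$ and $v_j$ equal $1$. For every
$\bs A$ with positive entries, infinitely many $\bs B\in\R^{n\times r}$ satisfy
\eqref{eq:masked}. Hence uniqueness does not hold for Zariski-generic $\bs A$.
\end{proposition}

As in \cite[Theorem~2.8]{ZK}, a moment of a second order separates the weights
from the means.

\begin{theorem}\label{thm:weights}
Let $d_1\ge3$ and $d_2\ge1$ be distinct. Suppose that
$r\le\min\big\{\binom{\floor{(n-1)/2}}{\floor{d_1/2}},\binom n{d_2}\big\}$ and
that $(n,d_1,r)$ is not exceptional. Let $\bs A$ be Zariski-generic, and let
$\bs w\in\Delta_{r-1}$ be any positive vector. If
$(\bs v,\bs B)\in\Delta_{r-1}\times\R^{n\times r}$ satisfies \eqref{eq:masked}
for $d=d_1$ and $d=d_2$, then after reordering $v_j=w_j$ and
$\bs b_j=\pm\bs a_j$ for all $j$. All signs are positive unless $d_1$ and $d_2$
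are both even.
\end{theorem}

\begin{proof}
We claim that, after reordering, $\bs b_j=\lambda_j\bs a_j$ and
$v_j\lambda_j^{d_1}=w_j=v_j\lambda_j^{d_2}$. If $r=1$, the rank bound gives
$d_1,d_2\le n$. The smaller order $t$ is then less than $n$, and the claim
follows from Lemma~\ref{lem:one} for $\cF_{n-1,t}$. If $r\ge2$, the rank bound
gives $d_1<n$, and Theorem~\ref{thm:main} yields everything except the last
equality. That equality follows from \eqref{eq:sets}, since $\bs A_{[n],d_2}$
has rank $r$.

As $d_1\ne d_2$, the claim implies $\lambda_j=\pm1$. As $w_j>0$ and $v_j\ge0$,
it then implies $v_j=w_j$ and $\lambda_j^{d_1}=\lambda_j^{d_2}=1$.
\end{proof}

\begin{remark}\label{rem:weights}
Suppose $(n,d_1,r)$ is exceptional, so that $r\le(n-1)/2$. If
$3\le d_2\le n-3$, then Theorem~\ref{thm:weights} applies with the two orders
exchanged. Some exclusion is nevertheless necessary. For $d_2=n-1$, both masked
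moments can be read from the symmetric $(n+1)\times(n+1)$ matrix
\[
  \sum\nolimits_{j=1}^r w_j\bs a_j^{[n]}
  \begin{pmatrix}1\\ 1/\bs a_j\end{pmatrix}
  \begin{pmatrix}1\\ 1/\bs a_j\end{pmatrix}^{\!\top}.
\]
Symmetric matrices of this size and of rank at most $r$ form a set of dimension
$(n+1)r-\binom r2$. For $r\ge3$ this is less than the number $nr+r-1$ of
parameters in $(\bs w,\bs A)$. Thus the weights and means are not identifiable
for $(n,d_1,d_2,r)=(7,5,6,3)$, for example. We do not classify the remaining
exceptional cases with $d_2\in\{1,2,n-1\}$.
\end{remark}

\section{Discussion}

We have determined exactly which triples in \eqref{eq:range} give generic
uniqueness, using only the observed entries of the tensor. The exceptions are
the rotational ambiguity of factor analysis, carried from order $2$ to order
$n-2$ by taking reciprocals. The proof of Theorem~\ref{thm:main} works equally
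over $\mathbb C$, with $d$th roots of unity in place of signs.

Two directions lie beyond this argument. The first is higher rank: for fixed $d$
our flattenings have rank $O(n^{\floor{d/2}})$, while counting equations leaves
room for $r$ of order $n^{d-1}$. The second is stability. The parameter count
gives no bound on the sensitivity of the means to errors in the moments.

\appendix

\section{Proofs for Identifiability}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout this subsection, $\bs A$ satisfies the conclusion of
Lemma~\ref{lem:minors}. We begin with the parameter count.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Suppose \eqref{eq:span} has a solution in which $\bs c$ has two nonzero entries,
say $c_1c_2\ne0$. Since $\bs A_{[p],t}$ has rank $r$, we have $\bs b\ne0$.
Replacing $(\bs b,\bs c)$ by $(\mu\bs b,\mu^t\bs c)$, we may assume $b_k=1$ for
some $k$. There are finitely many choices of $k$ and of the two positions in
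$\bs c$. So it suffices to fix them, and to find one nonzero polynomial that
vanishes at every $\bs A$ admitting such a solution.

Let $\bs\xi$ list all entries of $\bs A$ and $\bs b$, except for $b_k$ and the
entries $a_{i1},a_{i2}$ with $i>p$. As $p\le n/2$, its length is
\[
  N=nr+(n-1)-2(n-p)<nr.
\]
We recover $\bs A$ from $\bs\xi$. Fix $r$ distinct $t$-subsets of $[p]$. Their
equations in \eqref{eq:span} form an invertible linear system for $\bs c$, which
involves only $\bs b$ and the first $p$ rows of $\bs A$. By Cramer's rule,
$\bs c$ is a rational function of $\bs\xi$.

Next fix two distinct $(t-1)$-subsets $R_1,R_2$ of $[p]$, which exist because
$2\le t\le p$. For each $i>p$, the equations for $R_1\cup\{i\}$ and
$R_2\cup\{i\}$ read
\[
  c_1\bs a_1^{R_\ell}\,a_{i1}+c_2\bs a_2^{R_\ell}\,a_{i2}
  =\bs b^{R_\ell}b_i-\sum\nolimits_{j\ge3}c_j\bs a_j^{R_\ell}a_{ij}
  \qquad(\ell=1,2).
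\]
This is a linear system for $(a_{i1},a_{i2})$. Its determinant is $c_1c_2$ times
a minor of $\bs A_{[p],t-1}$, and so is nonzero. Hence $a_{i1}$ and $a_{i2}$ are
also rational functions of $\bs\xi$.

Thus every $\bs A$ in question is a value $\Phi(\bs\xi)$ of one fixed rational
map, at a point where its denominators do not vanish. The $nr$ coordinates of
$\Phi$ are rational functions of $N<nr$ variables. Therefore $F\circ\Phi=0$ for
some nonzero polynomial $F$, and $F(\bs A)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
  p=\floor{n/2},\qquad q=\floor{(n-1)/2},\qquad
  t=\ceil{d/2},\qquad s=\floor{d/2}.
\]
Then $p+q=n-1$, $t+s=d$, $2\le t\le p$ and $r\le\binom qs$.

It suffices to show that $\bs b_j=\lambda_j\bs a_j$ after reordering. Indeed,
$r\le\binom pt\binom qs\le\binom nd$, so $\bs A_{[n],d}$ has rank $r$, and
\eqref{eq:sets} then forces $w_j=v_j\lambda_j^d$. For $r=1$, equation
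\eqref{eq:sets} gives $v_1\neq0$, and Lemma~\ref{lem:one} applies to
$\cF_{n-1,d}$. Assume from now on that $r\ge2$.

\medskip\noindent\textbf{Case 1: $n$ or $d$ is even.}
Here $\binom pt\ge\binom qs\ge r$. For even $d$ this holds because $t=s$ and
$p\ge q$. For even $n$ it follows from Pascal's rule, as $p=q+1$ and
$t\in\{s,s+1\}$.

Fix $i>p$, and use \eqref{eq:flat} with $K=[p]\cup\{i\}$ and $J=[n]\setminus K$,
so that $|J|=q$. All three factors on the left have rank $r$. Their product
therefore has the same $r$-dimensional column space as $\bs A_{K,t}$. This space
lies in the column space of $\bs B_{K,t}$, which has only $r$ columns. Hence
\[
  \bs B_{K,t}=\bs A_{K,t}\bs C
\]
for an invertible $r\times r$ matrix $\bs C$. In particular
$\bs B_{[p],t}=\bs A_{[p],t}\bs C$. Since $\bs A_{[p],t}$ has rank $r$, this
determines $\bs C$, so $\bs C$ does not depend on $i$. Letting $i$ vary, we
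obtain
\[
  \bs b_k^S=\sum\nolimits_{j=1}^r C_{jk}\,\bs a_j^S
  \qquad\text{for all }S\in\cF_{p,t}\text{ and }k\in[r].
\]
By Lemma~\ref{lem:key}, each column of $\bs C$ has at most one nonzero entry. As
$\bs C$ is invertible, reordering the pairs $(v_k,\bs b_k)$ makes it diagonal,
with nonzero diagonal entries. Lemma~\ref{lem:one} now gives
$\bs b_j=\lambda_j\bs a_j$.

\medskip\noindent\textbf{Case 2: $n=2q+1$ and $d=2s+1$.}
We first check that $\bs B$ has no zero entry. Given $i\in[n]$, split
$[n]\setminus\{i\}$ into sets $I$ and $J$ of size $q$. The equations
\eqref{eq:sets} for sets containing $i$ give
\[
  \bs A_{I,s}\Diag(w_1a_{i1},\dots,w_ra_{ir})\bs A_{J,s}^\top
  =\bs B_{I,s}\Diag(v_1b_{i1},\dots,v_rb_{ir})\bs B_{J,s}^\top .
\]
The left side has rank $r$, so every $b_{ij}$ is nonzero.

Since $\bs x^{[n]\setminus T}=\bs x^{[n]}(1/\bs x)^T$, we can now rewrite
\eqref{eq:sets} as
\[
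  \sum\nolimits_{j=1}^r \big(w_j\bs a_j^{[n]}\big)(1/\bs a_j)^T
  =\sum\nolimits_{j=1}^r \big(v_j\bs b_j^{[n]}\big)(1/\bs b_j)^T
  \qquad\text{for all } T \text{ with }|T|=n-d.
\]
This is a system of the same form, with nonzero weights on the left and with
even order $n-d=2(q-s)$. The order exceeds $2$ because the triple is not
exceptional, and the rank bound holds because $\binom q{q-s}=\binom qs$. Taking
reciprocals preserves genericity, since a nonzero polynomial in the $1/a_{ij}$
becomes a nonzero polynomial in the $a_{ij}$ on clearing denominators. By
Case~1, after reordering, $1/\bs b_j$ is a multiple of $1/\bs a_j$. So $\bs b_j$
is a multiple of $\bs a_j$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:false}}\label{app:false}

\begin{proof}
The map $\phi(\bs x)=(\bs x^{[n]})^{1/2}(1/\bs x)$ is a bijection of the
positive orthant of $\R^n$, with inverse
$\bs u\mapsto(\bs u^{[n]})^{1/(n-2)}(1/\bs u)$. Let $\bs U$ have columns
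$\phi(\bs a_j)$. As $d=n-2$, every $d$-subset has the form
$[n]\setminus\{k,l\}$ with $k\neq l$, and
\[
  \sum\nolimits_{j=1}^r\bs a_j^{[n]\setminus\{k,l\}}=(\bs U\bs U^\top)_{kl}.
\]
Let $\bs Q_\theta$ rotate the first two coordinates of $\R^r$ by the angle
$\theta$. For small $\theta$, the matrices $\bs U\bs Q_\theta$ are pairwise
distinct, have positive entries, and satisfy
$(\bs U\bs Q_\theta)(\bs U\bs Q_\theta)^\top=\bs U\bs U^\top$. Applying
$\phi^{-1}$ to their columns gives infinitely many solutions $\bs B$. Finally,
no nonzero polynomial vanishes on all positive matrices, so generic uniqueness
fails.
\end{proof}

\end{document}
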